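\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\PoA}{PoA}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\newcommand{\Oh}{\mathcal{O}}

\title{On the Price of Anarchy of Robust Network Creation:\\ Tight Bounds for Every Edge-Price $\alpha\geq 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the Adversary Network Creation Game of Chauhan, Lenzner, Melnichenko and M\"unn, $n$ selfish agents buy edges at price $\alpha$ and pay their expected total distance to all other agents after a uniformly random edge has failed. The Price of Anarchy of this game was known to be in $\Oh(1+\alpha/\sqrt n)$ and in $\Oh(1+\sqrt\alpha)$, and the best lower bound was $2$. We determine it up to an absolute constant factor for every $n$ and every $\alpha\geq1$. It is
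\[
\Theta\Big(\tfrac{\alpha}{n}\,2^{\sqrt{\log^2(n/\alpha)+2\log n}}\Big)\ \text{ for }1\leq\alpha\leq n,
\qquad
\Theta\Big(2^{\sqrt{2\log(n^2/\alpha)}}\Big)\ \text{ for }n\leq\alpha\leq n^2,
\]
and $\Theta(1)$ for $\alpha\geq n^2$, where logarithms are binary. For $0<\alpha<1$ every equilibrium is within a constant factor of the optimum. Hence the worst case is $\Theta(2^{\sqrt{2\log n}})$. In contrast to the game without failures, the Price of Anarchy is unbounded for all $\alpha\geq n$ with $\alpha\in o(n^2)$.
\end{abstract}

\section{Introduction}
Large communication networks are built by many independent parties. Each of them pays for its own links, wants short routes to everybody else, and has to expect that links will occasionally fail. The Price of Anarchy measures how much is lost because nobody coordinates these decisions.

The threat of failure affects this loss in a way that is easy to overlook. An agent who has to keep the network robust may be unable to remove or redirect a badly placed edge, since that edge is the only backup of some other node. Inefficient networks can therefore persist. In this paper we quantify the loss in a basic model that combines distances with random edge-failure.

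\subsection{Related Work}
The Network Creation Game (NCG) is due to Fabrikant et al.~\cite{Fab03}. Its Price of Anarchy (PoA) is constant for $\alpha\in\Oh(\sqrt n)$~\cite{Al14}. Demaine et al.~\cite{De12} used region-growing to obtain the general bound $2^{\Oh(\sqrt{\log n})}$ and, for fixed $\varepsilon>0$ and large $n$, the bound $\Oh(3^{1/\varepsilon})$ for $\alpha<n^{1-\varepsilon}$. \`Alvarez and Messegu\'e~\cite{AM23} proved a constant bound for $\alpha>(1+\varepsilon)n$. They also constructed graphs of unbounded diameter in which no agent wants to buy further edges. Recently, Alimi et al.~\cite{ABGL26} showed that the PoA of the NCG is not constant. Their lower bound is $\Omega(\sqrt{\log n/\log\log n})$ and holds for certain prices $\alpha\in o(n)$.

Robustness has been studied for agents who care about reachability, for example by Kliemann~\cite{Kli11} and by Goyal et al.~\cite{GJKKM16}, and for agents who need short backup paths, by Meirom et al.~\cite{MMO15}. The work closest to ours is by Chauhan et al.~\cite{CLMM16}, who combined the NCG with Kliemann's uniform edge-deletion and called the result the Adversary NCG (Adv-NCG). They proved the upper bounds $\Oh(1+\sqrt\alpha)$ and $\Oh(1+\alpha/\sqrt n)$ on its PoA, and a lower bound of $2$. They left open whether the diameter bound of~\cite{De12} extends to expected distances, and they suggested that the PoA may be non-constant for $\alpha$ linear in $n$. They also remarked that gadgets can prevent swaps and deletions, an idea which we use in Lemma~\ref{lem:lock}. We are not aware of any later improvement of their bounds.

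Our lower bound is related to distance-uniform graphs, which were introduced by Alon et al.~\cite{ADHL13}. Lavrov, Loh and Messegu\'e~\cite{LLM19} built such graphs from a generalized Tower of Hanoi, in which a state with $k$ entries is typically $2^k-1$ moves away from another state. Schlegel~\cite{Sch26} used these graphs to prove a lower bound of $2^{\sqrt{\log n}-\Oh(\log\log n)}$ for the max-distance game. The principle that every additional entry of a state doubles the distances also underlies our construction. The construction itself is different, since we have to match the upper bound within a constant factor.

\subsection{Model and Notation}
We use the model of~\cite{CLMM16}. There is a set $V$ of $n\geq2$ agents and an edge-price $\alpha>0$. Agent $u$ chooses a finite multi-set $S_u$ over $V\setminus\{u\}$ and \emph{owns} one undirected edge to each of its elements. Together these edges form a multi-graph $G=(V,E)$. Let $d_G$ denote the hop-distance and put
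\[
\delta_G(u)=\sum_{v\in V}d_G(u,v),\qquad \dist_G(u)=\frac1{|E|}\sum_{e\in E}\delta_{G-e}(u),
\]
where $\dist_G(u)=\infty$ if $G$ is not $2$-edge-connected. The cost of agent $u$ is $\cost_u(G,\alpha)=\alpha|S_u|+\dist_G(u)$. The network is in \emph{Nash Equilibrium} (NE) if no agent can strictly decrease its cost by choosing a different multi-set. Every NE is $2$-edge-connected, since an agent obtains finite cost by buying two edges to every other agent.

The \emph{social cost} $\cost(G,\alpha)$ is the sum of all agents' costs, and $\OPT(n,\alpha)$ is its minimum. We write $\PoA(n,\alpha)$ for the largest ratio $\cost(G,\alpha)/\OPT(n,\alpha)$ of a NE with these parameters. The \emph{double star} $DS_n$ is a star with every edge doubled. Its cost, and the fact that a $2$-edge-connected network has at least $n$ edges, give
\begin{equation}\label{eq:opt}
\alpha n+n(n-1)\leq\OPT(n,\alpha)\leq2\alpha n+2n^2.
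\end{equation}
With $y^+=\max\{y,0\}$, let
\[
\gain_G(u,w)=\sum_{v\in V}\big(d_G(u,v)-d_G(w,v)-1\big)^+ .
\]
This is the amount by which a new edge $\{u,w\}$ decreases $\delta_G(u)$. All logarithms are binary, and all constants hidden in our asymptotic notation are absolute. Finally, let
\[
Q=\max\Big\{1,\frac n\alpha\Big\},\qquad N=\max\Big\{1,\min\Big\{n,\frac{n^2}\alpha\Big\}\Big\},\qquad \kappa=\sqrt{\log^2Q+2\log N}-\log Q .
\]
Thus $\kappa$ is the non-negative solution of
\begin{equation}\label{eq:kappa}
\kappa^2/2+\kappa\log Q=\log N .
\end{equation}

\subsection{Our Contribution}
We prove that the Adv-NCG satisfies
\[
\PoA(n,\alpha)\in\Theta(2^\kappa)\qquad\text{for all }n\geq2\text{ and all }\alpha\geq1
\]
(Theorem~\ref{thm:main}). The upper bound holds for every NE with $\alpha>0$. At $\alpha=n$, for example, the previous bound $\Oh(\sqrt n)$ is replaced by the exact order $2^{\sqrt{2\log n}}$. This answers both questions of Chauhan et al.\ mentioned above. It also separates the Adv-NCG from the NCG: for $2n\leq\alpha\in o(n^2)$ the PoA is unbounded with the adversary and constant without it.

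For the upper bound (Section~\ref{sec:upper}) we show that a new edge is worth at least half as much with the adversary as without it. We then replace region-growing by a counting argument that treats all distance scales at once. This argument also gives the upper bound $\Oh(2^\kappa)$ for the NCG. For the lower bound we construct a small graph in which no node is much closer to a random terminal than any other node (Section~\ref{sec:core}), and we turn it into an equilibrium (Section~\ref{sec:poa}). We have not optimized the constants, and the one in the lower bound is very small.

\section{Upper Bounds for Networks in Nash Equilibrium}\label{sec:upper}
In this section we bound the social cost of a NE in terms of its diameter, and then we bound the diameter.

\subsection{From the Diameter to the Social Cost}
We begin with a sparse subgraph that keeps distances short after any failure.

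\begin{lemma}\label{lem:backbone}
Let $G$ be $2$-edge-connected with diameter $D$. Then $G$ has a spanning subgraph $F$ with at most $2(n-1)$ edges such that $F-e$ has diameter at most $4D$ for every $e\in E$. Moreover, $\delta_G(u)\leq\dist_G(u)\leq\delta_G(u)+4D^2$ for every agent $u$.
\end{lemma}
\begin{proof}
Take a breadth-first search tree of $G$. For each tree edge $e$, add one other edge of $G$ that joins the two components of the tree without $e$. Let $F$ be the result. The tree has diameter at most $2D$. If a tree edge is removed, then the component of the root has diameter at most $2D$ and the other component has diameter at most $2D-2$. This proves the first statement.

For a node $v$, fix a shortest $u$-$v$ path. The failing edge lies on it with probability at most $D/|E|\leq D/n$, and then the distance grows by at most $4D$. Otherwise the distance is unchanged. Summing over $v$ gives the second statement.
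\end{proof}

\noindent The next bound is a robust version of the tree argument of Albers et al.~\cite{Al14}. An estimate of the same order appears in~\cite{CLMM16}. We give a short independent proof.

\begin{lemma}\label{lem:cost}
If $(G,\alpha)$ is a NE with diameter $D$, then $\cost(G,\alpha)\leq2\alpha n+4n^2D$.
\end{lemma}
\begin{proof}
Let $F$ be as in Lemma~\ref{lem:backbone}, and let $u$ own $f_u$ edges of $F$. If $u$ deletes all its other edges, then the network still contains $F$. Since this is not an improving move, $\cost_u(G,\alpha)\leq\alpha f_u+4nD$. Now sum over $u$.
\end{proof}

\subsection{Bounding the Diameter}
The following lemma allows us to work with ordinary distances instead of expected distances.

\begin{lemma}\label{lem:gain}
If $(G,\alpha)$ is a NE, then $\gain_G(u,w)\leq2\alpha$ for all $u,w\in V$.
\end{lemma}
\begin{proof}
We may assume $u\neq w$. Let $G'=(V,E')$ arise from $G$ when $u$ buys an additional edge $f$ to $w$, and put $G-f=G$. Fix a node $v$, let $g=d_G(u,v)-d_{G'}(u,v)$, and let $P$ be a shortest $u$-$v$ path in $G'$. Since $G$ contains two edge-disjoint $u$-$v$ paths, $P$ has at most $|E|/2$ edges.

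For every $e\in E'$ we have $d_{G'-e}(u,v)\leq d_{G-e}(u,v)$. If $e$ is not on $P$, then even $d_{G'-e}(u,v)=d_G(u,v)-g\leq d_{G-e}(u,v)-g$. Hence
\[
\frac1{|E'|}\sum_{e\in E'}d_{G'-e}(u,v)+\frac g2\;\leq\;\frac1{|E'|}\sum_{e\in E'}d_{G-e}(u,v)\;\leq\;\frac1{|E|}\sum_{e\in E}d_{G-e}(u,v).
\]
The last step holds because $e=f$ gives a smallest term of the middle sum. Summing over $v$ yields $\dist_G(u)-\dist_{G'}(u)\geq\gain_G(u,w)/2$. In a NE the left-hand side is at most $\alpha$.
\end{proof}

\noindent To bound the diameter, we walk towards $k$ targets in turn, with each stretch slightly longer than all later stretches together. The endpoint is then closer to every one of the $k$ targets than the start. By Lemma~\ref{lem:gain}, a single node can have this property for only a few tuples of targets, so there must be many nodes. The first step of the proof, which excludes balls containing half of the nodes, is taken from~\cite{De12}.

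\begin{theorem}\label{thm:diam}
Let $G$ be a connected multi-graph on $n$ nodes with $\gain_G(u,w)\leq2\alpha$ for all $u,w$. Then its diameter $D$ is in $\Oh\big((1+\alpha/n)\,2^\kappa\big)$.
\end{theorem}
\begin{proof}
Write $d=d_G$ and put $\beta=2\alpha/n$, $B=\lceil\beta\rceil$, $k=\lfloor\kappa\rfloor+9$ and $\rho=9B2^k$. We assume $D\geq40B2^k$ and derive a contradiction.

Suppose that at least $n/2$ nodes are within distance $\rho$ of some node $v$. Then every node $u$ satisfies $\beta n\geq\gain_G(u,v)\geq\frac n2(d(u,v)-2\rho-1)$. This gives $D\leq4\rho+2+4\beta<40B2^k$. Hence no such $v$ exists.

Fix a node $u$. Call a node $x$ \emph{good for} $w$ if
\[
\rho<d(w,x)\leq d(u,x)+1+4B .
\]
Fewer than $n/2$ nodes violate the first inequality. At most $n/4$ nodes violate the second one, since $\gain_G(w,u)\leq Bn$. So for every $w$ at least $n/4$ nodes are good.

Let $\Sigma_0=0$ and define for $j=1,\dots,k$
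\[
t_j=\frac{2^jB}{k},\qquad s_j=\Sigma_{j-1}+\lceil t_j\rceil+7B,\qquad \Sigma_j=\Sigma_{j-1}+s_j .
\]
Then $s_j\leq\Sigma_k\leq\sum_{i=1}^k2^{k-i}(t_i+8B)\leq\rho$. Start at $w_k=u$. For $j=k,\dots,1$, choose a node $x_j$ that is good for $w_j$, and let $w_{j-1}$ be the node at distance $s_j$ from $w_j$ on a fixed shortest path from $w_j$ to $x_j$. Finally, choose a node $z$ with $d(w_0,z)\leq B$. There are at least $B$ choices for $z$, because some node is at distance more than $\rho$ from $w_0$. In total we obtain at least $B(n/4)^k$ different tuples $(x_1,\dots,x_k,z)$.

Put $h_z(x)=(d(u,x)-d(z,x)-1)^+$. Each of our tuples satisfies, for every $j$,
\[
d(z,x_j)\leq B+\Sigma_{j-1}+d(w_j,x_j)-s_j\leq d(u,x_j)+1-2B-t_j ,
\]
and thus $h_z(x_j)\geq t_j$.

Now fix $z$, and let $p_j$ be the fraction of nodes $x$ with $h_z(x)\geq t_j$. Since the thresholds $t_j$ double, those which are at most $h_z(x)$ sum to at most $2h_z(x)$. Therefore $\sum_jt_jp_j\leq\frac2n\gain_G(u,z)\leq2\beta$. The inequality of arithmetic and geometric means gives
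\[
\prod_{j=1}^kp_j\leq\frac{(2\beta/k)^k}{\prod_jt_j}=\Big(\frac{2\beta}B\Big)^k2^{-k(k+1)/2}.
\]
At most $n^k\prod_jp_j$ tuples end in $z$. Summing over $z$ and comparing the two counts, we get
\[
\frac nB\geq\Big(\frac B{8\beta}\Big)^k2^{k(k+1)/2}.
\]
Since $n/B\leq N$ and $B/\beta\geq Q/2$, it follows that $\log N\geq k\log Q+k(k-8)/2$. As $k-8>\kappa$, this contradicts~\eqref{eq:kappa}.
\end{proof}

\section{Small Graphs without Central Nodes}\label{sec:core}
Throughout this section we fix integers $k\geq256$ and $q\geq0$, and we put $R=2^k$ and $X=\{0,1\}^{k+q}$. We construct a graph with one terminal for each $x\in X$. Every node will be within distance $R$ of all terminals, and its average distance to them will be at least $R-2^{8-q}$. To match Theorem~\ref{thm:diam}, the size of the graph has to be at most $2^{k^2/2+kq+\Oh(k+q)}$.

The idea is as follows. A node is a function $h$ on $X$, where $h(x)$ records the progress made towards terminal $x$. Walking towards $x$ raises a peak around $x$ at unit speed, while the peaks of earlier walks shrink at unit speed. A peak survives only if it was built for about as long as everything that followed it, so only about $k$ peaks coexist. Narrow peaks keep the average of $h$ small, whereas wide peaks take few bits to describe. We balance the two by letting the width of a peak depend on its age and on the number of older peaks. We also round the times at which peaks vanish, so that their heights take few bits to describe.

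\subsection{Histories and Profiles}
A \emph{history} is a sequence of $m\geq1$ \emph{runs}. Run $r$ has a label $x_r\in X$ and a length $s_r\in\{1,\dots,R\}$. It begins at time $b_r=s_1+\dots+s_{r-1}$ and ends at time $e_r=b_r+s_r$. The \emph{current time} is $T=e_m$.

If $s_r\leq R/2$, let $g_r$ be the largest power of two that is at most $\max\{1,s_r/k\}$. Otherwise let $g_r=1$. The \emph{deadline} $\tau_r$ is the least multiple of $g_r$ that is at least $e_r+s_r$. Thus
\begin{equation}\label{eq:deadline}
s_r\leq\tau_r-e_r\leq\min\{R,(1+1/k)s_r\}.
\end{equation}
Run $r$ is \emph{alive} at an integer time $t$ if $b_r<t<\tau_r$. In this case its \emph{age} satisfies $1\leq t-b_r<2R$. We put $\theta_r(t)=(\tau_r-t)/s_r$, which is decreasing in $t$.

We first show that the ages of alive runs essentially double from one run to the next older one, and that they grow faster if the older run is far from its deadline.

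\begin{lemma}\label{lem:chain}
Let run $r$ be alive at time $t$, and let $I$ be the set of earlier runs that are alive at time $t$.
\begin{itemize}
\item[1.] Every $r'\in I$ satisfies $\log(t-b_{r'})-\log(t-b_r)\geq1-\frac1k+\frac12\theta_{r'}(t)$.
\item[2.] We have $|I|\leq k+2$ and $|I|+\log(t-b_r)+\frac12\sum_{r'\in I}\theta_{r'}(t)\leq k+3$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) Let $y=\theta_{r'}(t)-1/k$. By~\eqref{eq:deadline} we have $0<t-b_r\leq t-e_{r'}\leq(1-y)s_{r'}$. In particular $-1/k<y<1$, and
\[
\frac{t-b_{r'}}{t-b_r}\geq1+\frac{s_{r'}}{t-e_{r'}}\geq1+\frac1{1-y}\geq2+y .
\]
By concavity, $\log(2+y)\geq1+\min\{y,y/2\}$ on $[-1,2]$. The claim follows.

(2) Apply (1) to consecutive runs of $I\cup\{r\}$ and add up. Since all ages are below $2R$,
\[
|I|\Big(1-\frac1k\Big)+\log(t-b_r)+\frac12\sum_{r'\in I}\theta_{r'}(t)\leq k+1 .
\]
Hence $|I|\leq k(k+1)/(k-1)<k+3$. Adding $|I|/k\leq2$ gives the second inequality.
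\end{proof}

\noindent Every run $r$ has \emph{levels} $\ell=0,\dots,k-1$. Let $i_{r,\ell}$ be the number of earlier runs that are alive at time $b_r+\lceil2^{\ell-2}\rceil$. This number is non-increasing in $\ell$. It is at most $k+2$ by Lemma~\ref{lem:chain}, as run $r$ is alive at time $b_r+1$. For $\ell\leq k-2$ we define the \emph{depth} and the \emph{expiry time} of level $\ell$ by
\[
c_{r,\ell}=q+1+\Big\lceil\frac{k+\ell-i_{r,\ell}}2\Big\rceil,\qquad \sigma_{r,\ell}=2^\ell\Big\lceil\frac{b_r}{2^\ell}\Big\rceil+2^{\ell+1},
\]
so that $b_r+2\cdot2^\ell\leq\sigma_{r,\ell}<b_r+3\cdot2^\ell$. For the top level we put $c_{r,k-1}=k+q$ and $\sigma_{r,k-1}=\infty$. The expiry times are increasing in $\ell$. The depths are non-decreasing in $\ell$, lie between $q$ and $k+q$, and satisfy
\begin{equation}\label{eq:depth}
c_{r,\ell}\geq q+(k+\ell-i_{r,\ell})/2\qquad\text{for all }\ell\leq k-1 .
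\end{equation}
The \emph{cell} $C_{r,\ell}$ is the set of strings in $X$ that agree with $x_r$ in the first $c_{r,\ell}$ bits. Hence $C_{r,0}\supseteq\dots\supseteq C_{r,k-1}=\{x_r\}$. Note that the cells and expiry times of run $r$ depend only on $x_r$ and on the earlier runs.

The \emph{height} of run $r$ is $Y_r=\min\{T-b_r,\tau_r-T\}$. Its \emph{peak} is the function
\[
\varphi_r(x)=\max\Big(\{0\}\cup\big\{\min\{Y_r,\sigma_{r,\ell}-T\}\;:\;x\in C_{r,\ell}\big\}\Big),\qquad x\in X .
\]
The \emph{profile} of the history is $h=\max_r\varphi_r$. Only runs that are alive at time $T$ have a non-zero peak. A \emph{step} changes a history by appending a run of length $1$, or by increasing the length $s_m<R$ of the last run by $1$.

\begin{lemma}\label{lem:step}
A step changes every value of the profile by at most $1$. If the last run has label $x$ and length $R$, then the profile is the function $z_x$ that equals $R$ at $x$ and $0$ elsewhere.
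\end{lemma}
\begin{proof}
A step increases $T$ by $1$ and preserves the cells and expiry times of all existing runs. It also preserves their deadlines, except for a run that is lengthened. By~\eqref{eq:deadline}, the height of the last run always equals its length. So every existing height changes by at most $1$, and a new run has height $1$. This proves the first statement.

If $s_m=R$, then every run $r<m$ has $\tau_r\leq e_r+R\leq T$. Moreover, $\sigma_{m,\ell}<b_m+R=T$ for all $\ell\leq k-2$. Only the top level of the last run contributes, and $Y_m=R$.
\end{proof}

\subsection{The Average of a Profile}
From now on we number the runs that are alive at the current time by $j=0,\dots,p$, starting with the oldest. Run $p$ is the last run of the history, and $p\leq k+2$. We write
\[
A_j=T-b_j,\qquad \theta_j=\theta_j(T),\qquad W_j=\theta_0+\dots+\theta_{j-1}.
\]
By~\eqref{eq:deadline} we have $0<\theta_j\leq2$ and $s_j\leq A_j<3s_j$. Let $\lambda_j$ be the least level $\ell$ with $\sigma_{j,\ell}>T$. The bounds on the expiry times, together with $1\leq A_j<2R$, give
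\begin{equation}\label{eq:level}
2^{\lambda_j}\leq A_j<2^{\lambda_j+2}.
\end{equation}
Apply Lemma~\ref{lem:chain}(2) to run $j$ at time $t=b_j+\lceil2^{\lambda_j-2}\rceil\leq T$. The runs $0,\dots,j$ are alive at time $t$, and their $\theta$-values are at least as large as at time $T$. Hence $i_{j,\lambda_j}+\lambda_j-2+W_j/2\leq k+3$, and~\eqref{eq:depth} yields
\begin{equation}\label{eq:narrow}
c_{j,\lambda_j}\geq q+\lambda_j-\frac52+\frac{W_j}4 .
\end{equation}

\begin{lemma}\label{lem:mean}
The average of every profile over $X$ is at most $2^{8-q}$.
\end{lemma}
\begin{proof}
The peak $\varphi_j$ vanishes outside $C_{j,\lambda_j}$, and its values are at most $\tau_j-T=\theta_js_j<\theta_j2^{\lambda_j+2}$. By~\eqref{eq:narrow} and $\theta_j\leq2$, its average is at most
\[
2^{9/2-q}\,\theta_j\,2^{-W_j/4}\leq2^{5-q}\int_{W_j}^{W_j+\theta_j}2^{-w/4}\,dw .
\]
The intervals of integration do not overlap. So the sum over $j$ is at most $2^{5-q}\cdot4/\ln2<2^{8-q}$.
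\end{proof}

\subsection{The Number of Profiles}
There are infinitely many histories. We now show that they have few different profiles.

\begin{lemma}\label{lem:count}
There are at most $2^{k^2/2+kq+\Oh(k+q)}$ profiles.
\end{lemma}
\begin{proof}
We group the histories into types, count the profiles of one type, and then sum over the types.

The peak $\varphi_j$ is determined by $Y_j$ together with the cells $C_{j,\ell}$ and the numbers $\sigma_{j,\ell}-T$ for $\lambda_j\leq\ell\leq\min\{\lambda_j+2,k-1\}$. We call these levels \emph{relevant}. Indeed, lower levels have expired. The highest relevant level satisfies $\sigma_{j,\ell}-T\geq A_j\geq Y_j$ by~\eqref{eq:level}, and its cell contains the cells of all higher levels.

\medskip\noindent\emph{Types.}
Call run $j$ \emph{special} if $j=p$ or $A_j>R/16$. By Lemma~\ref{lem:chain}(1) there are at most $7$ special runs. Any other run $j$ is called \emph{rising} if $A_j<\tau_j-T$, and \emph{falling} otherwise.

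For a falling run, let $\hat g_j$ be the least number in $\{1,2,4,\dots\}$ that is at least $2^{\lambda_j}/(6k)$. Since $g_j>s_j/(2k)>2^{\lambda_j}/(6k)$, the number $\hat g_j$ divides $g_j$, and hence it divides both $\tau_j$ and $R$. Put $\nu_j=\lfloor(\tau_j-T)/\hat g_j\rfloor$. Then $\lambda_j$, $\nu_j$ and $T\bmod R$ determine $Y_j=\tau_j-T$. Moreover,
\begin{equation}\label{eq:nu}
\theta_j\geq\frac{\nu_j\hat g_j}{2^{\lambda_j+2}}\geq\frac{\nu_j}{24k}.
\end{equation}

The \emph{skeleton} of a history consists of $T\bmod R$, the number $p$, the levels $\lambda_0,\dots,\lambda_p$, and the information which runs are special, rising or falling. Its \emph{type} consists of the skeleton and the numbers $\nu_j$ of the falling runs. The sequence $\lfloor\log A_j\rfloor$ is non-increasing, has at most $k+3$ terms and takes values in $\{0,\dots,k\}$. It leaves two options for each $\lambda_j$. So there are $2^{\Oh(k)}$ skeletons.

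\medskip\noindent\emph{Choices for one peak.}
Fix a type that occurs. For the peak of a special run there are $2^{\Oh(k+q)}$ choices. Let $j$ be any other run. Then $\lambda_j\leq k-4$, so the top level is not relevant. For each relevant level, $\sigma_{j,\ell}$ is a multiple of $2^\ell$ between $T$ and $T+3\cdot2^\ell$. This leaves at most three choices for $\sigma_{j,\ell}-T$. The height is determined by the type if the run is falling. If it is rising, there are at most $2^{\lambda_j+2}$ choices for the height.

It remains to choose the cells. Put $\Delta_j=k-j-\lambda_j$, which is at least $-3$ by Lemma~\ref{lem:chain}(2). For a relevant level we have $b_j+\lceil2^{\ell-2}\rceil\leq T$ and thus $i_{j,\ell}\geq j$. Together with~\eqref{eq:narrow} this gives
\[
q+\lambda_j-\frac52\leq c_{j,\ell}\leq q+\lambda_j+\frac{\Delta_j}2+\frac52 .
\]
The three cells are determined by their depths and by the prefix defining the deepest one. Hence the number of choices for them is at most
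\[
\Big(\frac{\Delta_j}2+6\Big)^3\,2^{q+\lambda_j+\Delta_j/2+5/2}=\Oh\big(2^{q+\lambda_j+3\Delta_j/4}\big)=\Oh\big(2^{q+3(k-j)/4+\lambda_j/4}\big).
\]
The numbers $k-j$ of the non-special runs sum to at most $k(k+1)/2$. So the number $Z$ of profiles of our type satisfies
\begin{equation}\label{eq:Z}
\log Z\leq kq+\frac{3k^2}8+\frac14\sum_{j=0}^p\lambda_j+\sum_{j\text{ rising}}\lambda_j+\Oh(k+q).
\end{equation}

\medskip\noindent\emph{The sum of the levels.}
Take any history of the fixed type. Put $a_j=\log(2A_j)$ for $j\leq p$ and $a_{p+1}=0$, and let
\[
\eta_j=a_j-a_{j+1}-(1-1/k)\qquad(0\leq j\leq p).
\]
We have $\lambda_j\leq a_j\leq k+2$ and $\eta_p>0$. Lemma~\ref{lem:chain}(1) gives $\eta_j\geq\theta_j/2$ for $j<p$. In particular, $a_j\geq(p+1-j)/2$. Furthermore,
\[
a_j^2-a_{j+1}^2=(1-1/k+\eta_j)(a_j+a_{j+1})\geq2(1-1/k)a_{j+1}+\eta_ja_j .
\]
The left-hand sides sum to $a_0^2\leq(k+2)^2$. Since $a_0$ and $\frac1k\sum_ja_j$ are in $\Oh(k)$, we obtain
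\begin{equation}\label{eq:sum}
\sum_{j=0}^p\lambda_j\leq\sum_{j=0}^pa_j\leq\frac{k^2}2-\frac12\sum_{j=0}^p\eta_ja_j+\Oh(k).
\end{equation}
If run $j$ is rising, then $2T<\tau_j+b_j\leq2e_j+s_j/k$ by~\eqref{eq:deadline}. Hence $A_{j+1}\leq T-e_j<A_j/(2k)$ and $\eta_j\geq\log k\geq8$, which gives $\eta_ja_j/8\geq\lambda_j$. If run $j$ is falling, then~\eqref{eq:nu} gives $\eta_ja_j/8\geq\nu_j(p+1-j)/(768k)$. Inserting~\eqref{eq:sum} into~\eqref{eq:Z} therefore yields
\[
\log Z\leq\frac{k^2}2+kq+\Oh(k+q)-\sum_{j\text{ falling}}\frac{\nu_j(p+1-j)}{768k}.
\]

\medskip\noindent\emph{Summing over the types.}
Fix a skeleton. For $1\leq i\leq k+3$ we have
\[
\sum_{\nu\geq0}2^{-\nu i/(768k)}\leq1+\frac{1536k}i\leq\frac{1538k}i .
\]
So summing over all values of the $\nu_j$ contributes a factor of at most
\[
\prod_{i=1}^{p+1}\frac{1538k}{i}=\frac{(1538k)^{p+1}}{(p+1)!}\leq\exp(1538k).
\]
As there are $2^{\Oh(k)}$ skeletons, the lemma follows.
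\end{proof}

\noindent Now we assemble the graph.

\begin{theorem}\label{thm:core}
There is a connected graph $H$ whose nodes are non-negative functions on $X$, among them the \emph{terminals} $z_x$ for all $x\in X$, with the following properties.
\begin{itemize}
\item[1.] $R-h(x)\leq d_H(h,z_x)\leq R$ for every node $h$ and every $x\in X$.
\item[2.] Every node has average at most $2^{8-q}$ over $X$.
\item[3.] $|V(H)|+|E(H)|\leq2^{k^2/2+kq+\Oh(k+q)}$.
\end{itemize}
\end{theorem}
\begin{proof}
The nodes of $H$ are all profiles. For every profile $h$, fix one history that has this profile. For every $x\in X$, extend this history in $R$ steps by a new run with label $x$ and length $R$. Join consecutive profiles of this sequence by an edge whenever they differ.

By Lemma~\ref{lem:step}, this gives a walk of length at most $R$ from $h$ to $z_x$. By the same lemma, the value at $x$ changes by at most $1$ along any edge of $H$. Since $z_x(x)=R$, property~1 follows. Property~2 is Lemma~\ref{lem:mean}. Property~3 follows from Lemma~\ref{lem:count}, because we added at most $R|X|=2^{2k+q}$ edges per node.
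\end{proof}

\section{Price of Anarchy}\label{sec:poa}
To turn $H$ into an equilibrium, we use that an edge bought towards a node of degree $2$ can be neither deleted nor swapped.

\begin{lemma}\label{lem:lock}
Let $G$ be a $2$-edge-connected network in which, for every edge, the endpoint that does not own it has degree $2$. If
\[
\gain_G(u,w)+\dist_G(u)-\delta_G(u)\leq\alpha\qquad\text{for all }u,w\in V,
\]
then $(G,\alpha)$ is a NE.
\end{lemma}
\begin{proof}
Let agent $u$ change its strategy, and let $G'$ be the new network. If $u$ now owns fewer edges to some node than before, then this node has degree at most $1$ and $u$ has infinite cost. So we may assume that $u$ keeps all its edges and buys additional edges to $w_1,\dots,w_t$, where $t\geq1$. A shortest path from $u$ uses at most one of them. Hence
\[
\dist_{G'}(u)\geq\delta_{G'}(u)\geq\delta_G(u)-\sum_{i=1}^t\gain_G(u,w_i).
\]
Since $\dist_G(u)-\delta_G(u)\geq0$, the assumption implies $\dist_G(u)-\dist_{G'}(u)\leq t\alpha$.
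\end{proof}

\noindent In particular, $DS_n$ is a NE for all $\alpha\geq1$ if the center owns all edges, as was already shown in~\cite{CLMM16}. We can now prove our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds in the Adv-NCG for all $n\geq2$.
\begin{itemize}
\item[1.] For every $\alpha>0$, every NE has social cost at most $C\,2^\kappa\OPT(n,\alpha)$.
\item[2.] For every $\alpha\geq1$, some NE has social cost at least $c\,2^\kappa\OPT(n,\alpha)$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) By Lemma~\ref{lem:gain} and Theorem~\ref{thm:diam}, a NE has diameter $\Oh((1+\alpha/n)2^\kappa)$. By Lemma~\ref{lem:cost}, its social cost is in $\Oh((\alpha n+n^2)2^\kappa)$. The claim follows from~\eqref{eq:opt}.

\medskip\noindent(2) \emph{Parameters.} Let
\[
L=2\Big\lceil\frac\alpha{4n}\Big\rceil,\qquad q=\Big\lceil\log\frac{2^{12}nL}\alpha\Big\rceil .
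\]
Since $1/2\leq nL/\alpha\leq3Q$, we have $0\leq q\leq\log Q+15$. For $k\geq256$, let $H$ be the graph from Theorem~\ref{thm:core}, and put $R=2^k$ and $M=|V(H)|+|E(H)|$. There is an absolute positive integer $c_0$ such that
\[
\log\big(2^{10}QMR^2\big)\leq k^2/2+k\log Q+c_0(k+\log Q).
\]
We choose $k=\lfloor\kappa\rfloor-c_0$. If this is less than $256$, then $\kappa$ is bounded by an absolute constant, and the NE $DS_n$ proves the claim. So let $k\geq256$. Then $\kappa\geq k+c_0$ and~\eqref{eq:kappa} imply
\begin{equation}\label{eq:room}
2^{10}QMR^2\leq N .
\end{equation}
As $\kappa>0$, we have $\alpha<n^2$. If $\alpha\leq n$, then $L=2$ and $N=n$. Otherwise $L\leq3\alpha/n$ and $N=n^2/\alpha$. In both cases
\begin{equation}\label{eq:LN}
LN\leq3n\qquad\text{and}\qquad L^2N\leq9Q\alpha .
\end{equation}

\medskip\noindent\emph{The network.}
Replace every edge of $H$ by two internally disjoint paths of length $L$. The result has $n_0\leq2LM$ nodes, and $n_0\leq n/2$ by~\eqref{eq:room} and~\eqref{eq:LN}. Add $n-n_0$ further nodes, called \emph{leaves}, and join each of them to one terminal by a double edge. Distribute the leaves as evenly as possible. Since $|X|\leq n$, every terminal receives at most $2n/|X|$ of them.

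The resulting network $G$ is $2$-edge-connected. As $L\geq2$, every edge has an endpoint of degree $2$, and we let the other endpoint own it. Distances between nodes of $H$ are multiplied by $L$, and every node of $G$ is within distance $L/2$ of a node of $H$. Thus
\begin{equation}\label{eq:near}
d_G(u,z_x)\leq LR+L/2\qquad\text{for all }u\in V\text{ and }x\in X,
\end{equation}
and $G$ has diameter $D\leq3LR$.

\medskip\noindent\emph{Stability.}
Fix two nodes $u$ and $w$. We define a function $f$ on $X$ as follows. If $w$ is a node $h$ of $H$, let $f=h$. If $w$ is an inner node of a path that replaces the edge $\{h,h'\}$, let $f=h+h'$. If $w$ is a leaf at $z_y$, let $f=z_y$. By Theorem~\ref{thm:core}, the average of $f$ is at most $2^{9-q}$, and $d_G(w,z_x)\geq LR-Lf(x)$ for all $x$. With~\eqref{eq:near}, every leaf $v\neq w$ at $z_x$ satisfies
\[
\big(d_G(u,v)-d_G(w,v)-1\big)^+\leq L/2-1+Lf(x).
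\]
By the choice of $L$ and $q$, these leaves contribute at most
\[
n(L/2-1)+2nL\,2^{9-q}\leq\alpha/4+\alpha/4
\]
to $\gain_G(u,w)$. There are at most $n_0+1\leq3LM$ other nodes, and each contributes at most $D$. Lemma~\ref{lem:backbone} now gives
\[
\gain_G(u,w)+\dist_G(u)-\delta_G(u)\leq\frac\alpha2+3LMD+4D^2\leq\frac\alpha2+45L^2MR^2\leq\alpha ,
\]
where the last step uses~\eqref{eq:room} and~\eqref{eq:LN}. By Lemma~\ref{lem:lock}, $(G,\alpha)$ is a NE.

\medskip\noindent\emph{Social cost.}
By Theorem~\ref{thm:core}, distinct terminals have distance $LR$ in $G$. There are at least $n/2$ leaves, and at most $n/4$ of them share a terminal. Hence $\cost(G,\alpha)\geq n^2LR/8$. On the other hand, \eqref{eq:opt} and $\alpha\leq2nL$ give $\OPT(n,\alpha)\leq5n^2L$. The ratio is at least $R/40\geq2^{\kappa-c_0-1}/40$.
\end{proof}

\noindent Substituting $Q$ and $N$ gives the formulas in the abstract. We record three further consequences.

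\begin{corollary}
The following holds for the Adv-NCG with $\alpha\geq1$.
\begin{itemize}
\item[1.] The worst PoA over all edge-prices is in $\Theta(2^{\sqrt{2\log n}})$, and this order is attained at $\alpha=n$.
\item[2.] If $0<\varepsilon\leq1$ and $\log n\geq\varepsilon^{-3}$, then $\PoA(n,n^{1-\varepsilon})\in\Theta(2^{1/\varepsilon})$.
\item[3.] For prices $\alpha=\alpha(n)$, the PoA is bounded if and only if there is an $\varepsilon>0$ such that every $n$ satisfies $\alpha\leq n^{1-\varepsilon}$ or $\alpha\geq\varepsilon n^2$.
\end{itemize}
\end{corollary}
\begin{proof}
(1) By~\eqref{eq:kappa} we have $\kappa\leq\sqrt{2\log n}$, with equality for $\alpha=n$.

(2) Here~\eqref{eq:kappa} reads $\kappa=1/\varepsilon-\kappa^2/(2\varepsilon\log n)$. Thus $1/\varepsilon-1/2\leq\kappa\leq1/\varepsilon$.

(3) We may assume $\varepsilon\leq1$. If $\alpha\leq n^{1-\varepsilon}$, then $\kappa\leq1/\varepsilon$. If $\alpha\geq\varepsilon n^2$, then $\kappa\leq\sqrt{2\log(1/\varepsilon)}$. Conversely, let $\kappa\leq K$ for a constant $K\geq1$, so that $\log N\leq K^2/2+K\log Q$. If $\alpha\geq n$, this gives $\alpha\geq2^{-K^2/2}n^2$. If $\alpha<n$ and $\log n\geq K^2$, it gives $\alpha\leq n^{1-1/(2K)}$. If $\log n<K^2$, then $\alpha\geq1\geq2^{-2K^2}n^2$.
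\end{proof}

\begin{remark}
The upper bound also holds for the NCG. An equilibrium of that game satisfies $\gain_G(u,w)\leq\alpha$, so Theorem~\ref{thm:diam} applies. The proof of Lemma~\ref{lem:cost}, with a breadth-first search tree in place of $F$, bounds its social cost by $\alpha n+2n^2D$, and the optimum is at least $(\alpha+n)(n-1)$. Hence the PoA of the NCG is in $\Oh(2^{\sqrt{2\log n}})$, and it is in $\Oh(2^{1/\varepsilon})$ for $\alpha\leq n^{1-\varepsilon}$. Our lower bound does not carry over, since Lemma~\ref{lem:lock} needs the adversary.
\end{remark}

\section{Conclusion}
We have determined the Price of Anarchy of the Adv-NCG up to a constant factor for all $\alpha\geq1$. The two halves of the proof show different sides of the adversary. It reduces the value of a new edge by at most a factor of two, which keeps the diameter of equilibria small. It can also make every existing edge indispensable, and this is enough to reach the upper bound.

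Several questions remain. Our equilibria rely on nodes of degree $2$ that own no edge, so it would be interesting to know the PoA among equilibria in which every agent owns at least two edges. Our constants are far apart, and we do not know whether $\PoA(n,n)/2^{\sqrt{2\log n}}$ converges. Finally, it is natural to ask for bounds of the same precision when several edges fail, or when the adversary picks the most harmful edge.

\end{document}
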